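# The Price of Confidence in Learning under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm that succeeds with probability $1/2$ from $m$ examples is normally made reliable by running it on about $\ln(1/\delta)$ independent samples. This paper asks how many labeled examples are really needed when the instance distribution is known (or can be sampled without labels) and the error may grow from $\epsilon$ to $(1+\eta)\epsilon$. For fixed $\eta$, we show that every algorithm can be raised to confidence $1-\delta$ with

$$O\left(\min\left\{\sqrt{\frac{m\ln(1/\epsilon)\ln(1/\delta)}{\epsilon}},\; m\ln\frac1\delta\right\}+\frac{\ln(1/\delta)}{\epsilon}\right)$$

*additional* examples. For small $\epsilon$ and $\delta$ and sufficiently many features, this is optimal in the worst case, even under the uniform distribution. It follows that, up to the slack in accuracy, every concept class has a sharp learning threshold. We apply this result to Almuallim and Dietterich's problem of optimal coverage within a bias. For fixed $\epsilon<1/4$ and specified ranges of the sample size, we determine the exponent of the optimal coverage within the formula-size, circuit-size and MIN-FEATURES biases.

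## 1 Introduction

Almuallim and Dietterich [Almuallim and Dietterich 94] proposed to judge a learning algorithm by its *coverage*, the number of concepts it learns from $m$ uniformly drawn examples with accuracy parameter $\epsilon$ and confidence parameter $\delta$. Their two upper bounds give very different pictures of the role of $\delta$. The first, a counting bound extending [Dietterich 89], depends on $\delta$ only through a factor $1/(1-\delta)$. The second shows that at $\delta=0$ no algorithm learns more concepts than one that ignores its sample. They concluded that the freedom to fail occasionally matters a great deal. They closed by asking for algorithms whose coverage is optimal *within* a given preference bias.

A bias can single out any set of concepts. To understand how coverage within a bias depends on $\delta$, one must therefore know what it costs to make an *arbitrary* algorithm reliable on every concept that it already learns unreliably.

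The standard method runs the algorithm on independent samples and selects among the results with a validation sample [Haussler et al. 91]. This has two drawbacks:

- It multiplies the sample size by about $\ln(1/\delta)$. Coverage is typically exponential in the sample size, so even its exponent is lost.
- If the algorithm succeeds only with a small probability $p$, the method pays a further factor $1/p$.

This raises three questions:

1. How many additional examples does confidence require?
2. Is there a general method that uses no more than this?
3. What is the optimal coverage within common biases?

We answer the first two questions up to absolute constants. We assume that unlabeled instances are free, as they are when the distribution is known, and that the error may grow by a factor $1+\eta$. Neither assumption can be removed. The price is additive, and it is the quantity $W$ in Equation (1) below. The lower bound (Theorem 1) holds for small $\epsilon$ and $\delta$ and sufficiently many features.

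The upper bound (Theorem 3) comes from an algorithm called Drop-and-Guess. It repeatedly drops a few training examples and inserts a few instances with *random* labels. For fixed accuracy parameters, it raises a success probability of 1% to 99% with $m+O(\sqrt m)$ examples. With $1.01m+O(\log m)$ examples it needs only polynomially many calls to the given algorithm.

For the third question, we show that every bias that ranks concepts by a size measure admits coverage $2^{(2\epsilon-o(1))m}$, and that formula size and circuit size admit no more (Theorem 4). We also compute the much larger optimum for MIN-FEATURES (Theorem 5). These results hold for fixed $\epsilon<1/4$ and the ranges of $m$ given in the theorems. They place no limit on running time.

Additive dependence on $\ln(1/\delta)$ is known in the distribution-free model, where the sample complexity is $\Theta((d+\ln(1/\delta))/\epsilon)$ for VC dimension $d$ [Hanneke 16]. It is also known for algorithms that have a leave-one-out guarantee on every realizable sample [Aden-Ali et al. 23]. An algorithm for a fixed distribution [Benedek and Itai 91] need not have such a guarantee. In fact, we show that the analogous additive law fails there, by a factor of exactly $\Theta(\sqrt{\ln(1/\epsilon)})$ in the worst case.

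The ideas closest to our upper bound come from information theory. [Ahlswede and Dueck 76] obtain good codes from bad ones by perturbing the received word, and [Liu et al. 20] sharpen such arguments using reverse hypercontractivity [Mossel et al. 13]. Applied directly, this approach would guess about $\sqrt{m\ln(1/\delta)}$ labels. That gives the order $\sqrt m$, but neither the right dependence on $\epsilon$ nor a polynomial number of calls. Our Lemma 1 shows that a small surplus of real examples makes far fewer guesses sufficient. It is in the spirit of the principle that coarse thresholds have local causes [Friedgut 99]. Its proof uses the classical two-constants argument of complex analysis, relatives of which appear in [Borwein and Erdélyi 97] and [Moitra and Saks 13].

## 2 Definitions and Notation

Let $U_n=\{0,1\}^n$. A *target* is a distribution $P$ on labeled examples $(x,y)\in U_n\times\{0,1\}$. We write $D$ for the distribution of $x$. A *concept* is a target whose label is a function of $x$. The *error* of a hypothesis $h$ is $P[h(x)\ne y]$. We take $D$ to be uniform, except in Section 4, where it is arbitrary.

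Algorithms may be randomized, and examples are drawn independently. An algorithm *$(m,\epsilon,\delta)$-learns* a target if, from $m$ labeled examples, it returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. A class is *$(m,\epsilon,\delta)$-learnable* if one algorithm learns all of its members.

A *bias* is a preference relation on concepts. Following [Almuallim and Dietterich 94], an algorithm *covers* a concept if it learns that concept and every concept preferred to it. We let $Cov(m,\epsilon,\delta)$ be the largest number of concepts covered by one algorithm. A *size bias* assigns a number to each concept and prefers strictly smaller numbers.

Throughout, $m\ge1$, $0<\epsilon\le1/2$ and $0<\eta\le1$. We write

$$\lambda=\ln\frac1\delta,\qquad \zeta=\eta^2\epsilon,\qquad \ell=\ln\frac e\zeta,$$

and

$$W=\min\left\{\sqrt{m\lambda\ell/\zeta},\; m\lambda\right\}+\lambda/\zeta. \tag{1}$$

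Finally, $H$ denotes binary entropy, measured in bits.

## 3 Lower Bound on the Price of Confidence

We first show that order $W$ additional examples can be necessary. The idea is to give each concept a sparse signature. A positive example from the signature is rare but very informative, so a modest shortage of such examples is both likely enough and damaging enough to matter.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. For all $m\ge1$, $0<\epsilon,\delta\le c_0$ and $0<\eta\le1$, and for all sufficiently large $n$, some class of concepts on $U_n$ is $(m,\epsilon,\frac12)$-learnable but not $(m+\lfloor c_0W\rfloor,(1+\eta)\epsilon,\delta)$-learnable under the uniform distribution.*

**Proof:** Put $w=\lfloor c_0W\rfloor$ and $M=m+w$. By decreasing $c_0$, we may assume that $\lambda$ and $\ell$ exceed any given absolute constant. Call a hypothesis *acceptable* if its error is at most $(1+2\eta)\epsilon$.

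*Reduction to noisy targets.* It is enough to construct finitely many targets, with uniformly distributed instances, such that:

- (A) From $m$ examples, some algorithm achieves error strictly below $\epsilon$ on each target with probability strictly above $1/2$.
- (B) When a target is chosen uniformly, every algorithm using $M$ examples returns an unacceptable hypothesis with probability at least $2\delta$, however many irrelevant features are added.

To see this, add irrelevant features and choose a target. Form a random concept by drawing the label of every instance independently according to that target. As $n\to\infty$, the joint distribution of the original features and the label under this concept converges in probability to the target. Hence, with probability $1-o(1)$, the concept lies in the class $\mathcal C$ that the algorithm in (A), ignoring the new features, $(m,\epsilon,\frac12)$-learns.

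Now consider any algorithm using $M$ examples. With probability $1-o(1)$ no instance is repeated, so its sample can be coupled with a sample of the target. Given the target and the sample, the unseen labels are independent. By Chebyshev's inequality, the errors of its hypothesis on the concept and on the target differ by less than $\eta\epsilon$ with probability $1-o(1)$. These estimates are uniform over algorithms. By (B), the error exceeds $(1+\eta)\epsilon$ with probability at least $2\delta-o(1)$ on some member of $\mathcal C$, as required.

*The noisy region.* Choose a dyadic rational $r\in[(2+9\eta)\epsilon,(2+10\eta)\epsilon]$, and define $s$ by $r(1-s)=(2-\eta)\epsilon$. Then $r\le1/2$ and

$$10\eta\epsilon\le rs\le11\eta\epsilon,\qquad rs^2\le61\zeta.$$

Let $R$ be a set of measure $r$, determined by features used for nothing else. Each target will have a concept as its *center*. The label agrees with the center always outside $R$, and with probability $(1+s)/2$ inside $R$. The center thus has error $(1-\eta/2)\epsilon$.

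Let $\rho$ be the correlation on $R$ between a hypothesis and the center, that is, the probability of agreement minus that of disagreement. The error of the hypothesis is at least $(1-\eta/2)\epsilon+rs(1-\rho)/2$. Therefore

$$\text{every acceptable hypothesis has } \rho\ge1/2. \tag{2}$$

Set $a=10^{-3}$ and $V=\min\{\sqrt{m\lambda\ell/\zeta},\,a^2m\lambda\}$, so that $W\le a^{-2}V+\lambda/\zeta$.

*Case 1: $20\lambda\ge aV\zeta$.* Here $W=O(\lambda/\zeta)$ and

$$\lambda/\zeta\ge m\cdot\min\{(a/20)^2\ell,\;a^3\lambda/20\}.$$

For small $c_0$ it follows that $M\le\lambda/(500\zeta)$.

Use two centers, the zero function and the indicator of $R$. An algorithm that follows the first label when the first instance is in $R$, and otherwise chooses a center at random, satisfies (A). By (2), no hypothesis is acceptable for both targets. Their Bhattacharyya coefficient is

$$1-r+r\sqrt{1-s^2}\ge1-61\zeta\ge e^{-122\zeta}.$$

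By Le Cam's two-point bound, any test between them errs with average probability at least $\frac14e^{-244\zeta M}\ge\frac14e^{-\lambda/2}\ge2\delta$. This proves (B).

*Case 2: $20\lambda<aV\zeta$.* Here $W=O(V)$, so we may assume $w\le cV$ with $c=10^{-7}$. Let $\kappa=\min\{1,V/m\}$, and let $Q$ be the power of two satisfying

$$\frac{\kappa V}{a\lambda}\le Q<\frac{2\kappa V}{a\lambda}.$$

Put $b=\kappa m/Q$ and $\Gamma=b\ln(Q-1)$.

If $\kappa=1$, then $Q>20/(a^2\zeta)$. If $\kappa<1$, then $V<m\le a^2m\lambda$, so $V^2=m\lambda\ell/\zeta$ and $Q\ge\ell/(a\zeta)$. In both cases $\ln(Q-1)\ge\ell$. Consequently,

$$b\ge\frac{am\lambda}{2V}\ge500,\qquad \Gamma\ge\frac{aV\zeta}{2}\ge10\lambda,\qquad \frac{\kappa^2M}{Q}\le2a\lambda. \tag{3}$$

We use $K$ targets $P_1,\dots,P_K$, with $K$ to be chosen shortly. Target $i$ has its own feature $x_i$ and its own block of $\log_2Q$ further features. Its center equals $x_i$ inside $R$ and the conjunction of its block outside $R$. By (2) and Bessel's inequality, a hypothesis is acceptable for at most four targets.

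We analyze these targets through likelihood ratios, as is usual in channel coding [Verdú and Han 94]. Let $\bar P$ label a uniform instance positive with probability $1/2$ inside $R$ and $1/Q$ outside $R$. The *score* of $i$ on a sample is the log-likelihood ratio of $P_i$ to $\bar P$. Under $P_i$, each example has one of four types:

| Type of example | Contribution to the score of $i$ |
|---|---|
| positive, outside $R$ | $\ln Q$ |
| negative, outside $R$ | $\ln\frac{Q}{Q-1}$ |
| inside $R$, agreeing with $x_i$ | $\ln(1+s)$ |
| inside $R$, disagreeing with $x_i$ | $\ln(1-s)$ |

Let $Z_j$ be the score of the true target after $j$ examples. Its distribution does not depend on $K$ or $i$. Choose $q$ with $Pr[Z_m\ge q]\ge3/4$ and $Pr[Z_m\le q]\ge1/4$, and set $K=\lceil e^q/8\rceil$.

The likelihood ratio of each false target has expectation 1. Thus some false target scores at least $q$ with probability at most $(K-1)e^{-q}\le1/8$. Returning the center with the highest score therefore succeeds with probability at least $5/8$. This proves (A).

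For (B), let $E$ be the event $Z_M\le q-\lambda-4$. Changing measure to $\bar P$ gives

$$Pr[E\text{ and the output is acceptable}]\le\frac{4e^{q-\lambda-4}}{K}\le\delta.$$

It remains to show that $Pr[E]\ge3\delta$.

Modify the sequence of types by changing each positive example outside $R$ into a negative one, independently with probability $\kappa$. Each change lowers the score by $\ln(Q-1)$. We have three estimates.

- The number of changes among the first $m$ examples is binomial with mean at least $b/2\ge250$. By Chebyshev's inequality it is at least $b/4$, except with probability $0.016$.
- Among the last $w$ examples, those outside $R$ contribute a nonnegative modified score of mean at most $w((1-\kappa)\ln Q+2)/Q$. This is at most $4c\Gamma$, because $w/Q\le cb$ when $\kappa<1$ and $w/Q\le ca\lambda$ when $\kappa=1$. The contribution is at most $400c\Gamma$, except with probability $0.01$.
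- Among the last $w$ examples, those inside $R$ contribute a score whose exponential has mean $(1+rs^2)^w$. The contribution is at most $61w\zeta+5\le122c\Gamma/a+5$, except with probability $e^{-5}$.

Combine these with $Pr[Z_m\le q]\ge1/4$. With probability at least $1/5$, the modified total score is at most

$$q-\Gamma/5+5\le q-\lambda-4.$$

The $\chi^2$-divergence of one modified type from the original is at most $2\kappa^2/Q$. By (3), the Kullback–Leibler divergence for the whole sequence is at most $4a\lambda$. The data processing inequality now gives

$$\tfrac15\ln(1/Pr[E])\le4a\lambda+\ln2.$$

Hence $Pr[E]\ge e^{-\lambda/50}/32\ge3\delta$, which completes the proof. □

## 4 The Drop-and-Guess Algorithm

Can this lower bound be met by a method that treats the given algorithm $L$ as a black box? In this section $D$ is arbitrary, labels may be noisy, and we may draw unlabeled instances from $D$ free of charge.

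A sample can be bad for $L$ because of something it contains or something it lacks. The first defect can be repaired by drawing $w$ extra examples and dropping examples at random. The second cannot, since the extra examples may lack the same thing. It turns out that what is missing can always be supplied by roughly $(m/w)\ln(1/\delta)$ fresh instances. These are few enough that their labels can be guessed. Figure 1 gives the resulting algorithm, in which $p$ is a lower bound on the success probability of $L$.

> **Algorithm Drop-and-Guess** $(L,m,w,p,\epsilon,\eta,\delta)$
>
> 1. Set $\Lambda=\ln\frac{6}{p\delta}$, $\;k=\frac{\Lambda m}{w}$, $\;\tau=\frac km$, $\;q_0=\left(\frac{k}{65w}\right)^{3k}$ and $T=\left\lceil\frac1{q_0}\ln\frac3\delta\right\rceil$.
> 2. Draw a labeled sample $S$ of size $m+w$.
> 3. Perform $T$ independent trials, each starting from $S$:
>    - Drop each example independently with probability $w/(m+w)$.
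>    - Replace each remaining example, independently with probability $2\tau/(1+2\tau)$, by a fresh instance labeled by a fair coin.
>    - If at least $m$ examples remain, run $L$ on the first $m$ and add its output to a list.
> 4. Draw $v=\lceil\frac{16}{\zeta}\ln\frac{3T}{\delta}\rceil$ new labeled examples. Return a listed hypothesis with the fewest mistakes on them, or any hypothesis if the list is empty.

Figure 1: The Drop-and-Guess Algorithm.

Call a trial *successful* if it produces a hypothesis of error at most $\epsilon$. Let $q(S)$ be the probability that a trial is successful, given $S$.

**Lemma 1** *Let $0<p\le1$ and $0<\delta<1$, and let $w$ be an integer with $\sqrt{\Lambda m}\le w\le m$. Suppose that $L$, given $m$ examples of $P$, achieves error at most $\epsilon$ with probability at least $p$. Then $Pr[q(S)<q_0]<\delta/3$.*

**Proof:** The proof uses Lemma 3 of the appendix. Put $M=m+w$, $\theta=m/M$ and $\alpha=w/m$. The assumption on $w$ says that $\tau\le\alpha\le1$.

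Represent a dropped example by a blank $\bot$, and let

$$P_\bot=\theta P+(1-\theta)\mathbf 1_\bot,$$

where $\mathbf 1_\omega$ is the point mass at $\omega$. For a sequence of $M$ examples and blanks, let $F$ be the probability that $L$ succeeds on its first $m$ examples. Set $F=0$ if there are fewer than $m$. A binomial variable with an integer mean has that mean as its median [Kaas and Buhrman 80]. Therefore the mean of $F$ under $P_\bot^M$ is at least $p/2$.

We first study an ideal trial, in which the fresh examples carry true labels. For $0\le t\le1$, it acts on each example $\omega$ by the kernel

$$K_t(\omega,\cdot)=(1-\theta)\mathbf 1_\bot+\theta(1-t)\mathbf 1_\omega+\theta tP.$$

Define two operators from the complex space $L^2(P_\bot)$ to $L^2(P)$ by

$$\Pi f=E_{P_\bot}f,\qquad (Gf)(\omega)=\sqrt\theta\,\big(f(\omega)-E_Pf\big).$$

Direct substitution gives $K_t=\Pi+\sqrt\theta(1-t)G$.

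The operator $G$ annihilates constants, and its values have mean zero. Also $\|Gf\|^2\le\theta E_P|f|^2\le\|f\|^2$. Thus, for every complex $z$ with $|z|\le1$,

$$\|(\Pi+zG)f\|^2=|\Pi f|^2+|z|^2\|Gf\|^2\le|\Pi f|^2+\|f-\Pi f\|^2=\|f\|^2.$$

Hence $\Pi+zG$ is a contraction, and so is its $M$th tensor power.

Suppose now that the set $B=\{S:q(S)<q_0\}$ has probability at least $\delta/3$. Let $I_B$ be its indicator, and define

$$\psi(z)=E_{P^M}\big[I_B\cdot(\Pi+zG)^{\otimes M}F\big].$$

This polynomial is bounded by 1 on the unit disk, and $\psi(0)\ge p\delta/6=e^{-\Lambda}$. Ideal trials with $t\le\tau$ correspond to the interval $[a,b]$, where $b=\sqrt\theta$ and $a=b(1-\tau)$. The surplus of $w$ examples is what keeps this interval away from the unit circle. Specifically,

$$1-a^2\le\theta(\alpha+2\tau)\le3\theta\alpha,\qquad b-a=\sqrt\theta\,\tau,\qquad \ln\frac1b=\frac12\ln(1+\alpha)\ge\frac\alpha3.$$

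Since $\alpha/\tau=w/k$ and $\Lambda/\alpha=k$, Lemma 3 gives some $t\in[0,\tau]$ with

$$E\big[I_B\cdot K_t^{\otimes M}F\big]\ge\left(\frac{k}{17w}\right)^{3k}. \tag{4}$$

We return to the actual trial. Let $\tilde P$ be the distribution of an instance from $D$ with a fair random label. The actual kernel is

$$K^*(\omega,\cdot)=(1-\theta)\mathbf 1_\bot+\frac{\theta}{1+2\tau}\big(\mathbf 1_\omega+2\tau\tilde P\big).$$

Because $P\le2\tilde P$, we have $K_t\le(1+2\tau)K^*$ for every $t\le\tau$. Moreover, $(1+2\tau)^M\le e^{4k}$. Equation (4) therefore implies

$$E[I_B\,q(S)]\ge e^{-4k}\left(\frac{k}{17w}\right)^{3k}\ge q_0.$$

This contradicts the definition of $B$. □

**Theorem 2** *Under the assumptions of Lemma 1, Drop-and-Guess $(m+w+v,(1+\eta)\epsilon,\delta)$-learns $P$.*

**Proof:** Except with probability $\delta/3$, we have $q(S)\ge q_0$. In that case all trials fail with probability at most $e^{-q_0T}\le\delta/3$. If a trial succeeds, Lemma 4 shows that Step 4 fails with probability at most $\delta/3$. □

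For example, fix $p$, $\delta$ and $0<\alpha\le1$, and take $w=\lceil\alpha m\rceil$ with $m$ large. Then $k$ is bounded. The algorithm makes polynomially many calls to $L$ and uses $(1+\alpha)m+O(\zeta^{-1}\ln m)$ labeled examples.

The next theorem chooses $w$ to minimize the number of labels.

**Theorem 3** *There is an absolute constant $C$ such that the following holds for every algorithm $L$ using $m$ examples, provided that unlabeled instances are available.*

*(a) Let $\Lambda=\ln(6/(p\delta))$, and suppose that $V_0=\sqrt{m\Lambda\ell/\zeta}$ is at most $m$. Then one algorithm, using at most $m+CV_0$ labeled examples, achieves error at most $(1+\eta)\epsilon$ with probability at least $1-\delta$ on every target on which $L$ achieves error at most $\epsilon$ with probability at least $p$.*

*(b) If $p=1/2$ and $\delta\le1/2$, then $m+CW$ labeled examples suffice, with no condition on $V_0$.*

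**Proof:** For (a), take $w=\lceil V_0\rceil$. Then $k\le V_0\zeta/\ell$ and $w/k\le4\ell/\zeta$. Hence

$$\ln(3T/\delta)=O(k\ell+\Lambda)=O(V_0\zeta+\Lambda).$$

Since $\Lambda/\zeta=V_0^2/(m\ell)\le V_0$, we obtain $w+v=O(V_0)$.

For (b), note that $\Lambda=\Theta(\lambda)$. If $V_0\le m$, use (a). If $V_0\ge m\Lambda$, run $L$ on $\lceil\log_2(2/\delta)\rceil$ independent samples and apply Lemma 4. This uses $O(m\lambda+\lambda/\zeta)=O(W)$ examples.

Suppose finally that $m<V_0<m\Lambda$. Let $j=\lceil V_0/m\rceil$, so that $j\le2\Lambda$, and put

$$k=\ln12+\Lambda/j=\Theta(V_0\zeta/\ell).$$

We build a list in one of two ways.

- If $k\le m$, perform Steps 1–3 independently $j$ times, with $w=m$ and confidence parameter $e^{-\Lambda/j}$. Pool the lists. This uses $2jm=O(V_0)$ labels. Since $m/k=O(\ell/\zeta)$, the logarithm of the length of the pooled list is $O(V_0\zeta+\Lambda)$.
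- If $k>m$, then $m=O(\Lambda)$. Run $L$ on $\lceil2^{m+1}\Lambda\rceil$ independent samples with entirely random labels. Each run succeeds with probability at least $2^{-m-1}$, and the logarithm of the length of the list is $O(\Lambda)$.

In either case the list contains a hypothesis of error at most $\epsilon$, except with probability $e^{-\Lambda}\le\delta/2$. By Lemma 4, a further $O(V_0+\Lambda/\zeta)=O(W)$ examples suffice. □

Theorems 1 and 3(b) match in all four parameters $m$, $\epsilon$, $\eta$ and $\delta$. Let $m_{\mathcal C}(\epsilon,\delta)$ denote the least positive sample size at which $\mathcal C$ is learnable under the uniform distribution.

**Corollary 1** *As $\epsilon\to0$, the supremum over $n$, classes $\mathcal C$ and $\delta\le1/2$ of*

$$\frac{m_{\mathcal C}(2\epsilon,\delta)}{m_{\mathcal C}(\epsilon,\frac12)+\epsilon^{-1}\ln(1/\delta)}$$

*is $\Theta(\sqrt{\ln(1/\epsilon)})$.*

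**Proof:** Take $\eta=1$. The upper bound follows from Theorem 3(b), since $\sqrt{m\lambda/\epsilon}\le m+\lambda/\epsilon$. For the lower bound, apply Theorem 1 with $\lambda=\ell$ and $m=\lceil\ell/\epsilon\rceil$. Then $W\ge\ell^{3/2}/\epsilon$. □

Both assumptions in Theorem 3 are needed.

*Unlabeled instances.* Consider arbitrary concepts on a huge base set, and add one special instance naming each concept. Let each target put mass $1/m$ on its own name, where $m\ge2$, and spread the rest uniformly over the base set. Then $m$ examples reveal the concept with probability above $1/2$. An algorithm restricted to $M$ examples misses the name with probability $(1-1/m)^M$, and then cannot predict the unseen labels of a random concept. For small error it therefore needs $\Omega(m\lambda)$ examples.

*Slack in accuracy.* Consider all concepts that vanish outside a set of measure $2\epsilon$. Guessing a constant on that set achieves error at most $\epsilon$ with probability at least $1/2$. As $n\to\infty$, no bounded sample raises this probability above $1/2+o(1)$ for a random such concept.

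## 5 Coverage within a Bias

The preceding theorems concern the set of concepts learned, so they apply within any bias.

**Corollary 2** *For every bias and every $\delta\le1/2$,*

$$Cov(m+\lceil CW\rceil,(1+\eta)\epsilon,\delta)\ge Cov(m,\epsilon,\tfrac12).$$

*Under the assumptions of Theorem 1, this fails for some bias if $\lceil CW\rceil$ is replaced by $\lfloor c_0W\rfloor$.*

**Proof:** Enlarging the set of learned concepts cannot reduce coverage, so Theorem 3(b) gives the inequality. For the second statement, prefer the members of the class in Theorem 1 to all other concepts. □

For the rest of this section, $0<\epsilon<1/4$ is fixed and $m\to\infty$. The parameters $n$ and $\delta$ may depend on $m$, subject to

$$\min\{\delta,1-\delta\}\ge e^{-o(m)}.$$

Let $risk(\mathcal C,m)$ be the least worst-case expected error on $\mathcal C$ achievable from $m$ examples. By the minimax theorem, this equals the largest Bayes error over priors on $\mathcal C$. The following lemma reduces learnability to this quantity.

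**Lemma 2** *Fix $0<\gamma<1/2$. The following hold for large $m$, uniformly in $n$ and $\mathcal C$.*

*(i) Suppose that, from $\lfloor(1-\gamma)m\rfloor$ examples, some algorithm achieves error at most $(1-\gamma)\epsilon$ on each member of $\mathcal C$ with probability at least $p$, where $p\ge e^{-o(m)}$. Then $\mathcal C$ is $(m,\epsilon,\delta)$-learnable. In particular, this holds if $risk(\mathcal C,\lfloor(1-\gamma)m\rfloor)\le(1-2\gamma)\epsilon$.*

*(ii) If $\mathcal C$ is $(m,\epsilon,\delta)$-learnable, then $risk(\mathcal C,\lceil(1+\gamma)m\rceil)\le(1+\gamma)\epsilon$.*

**Proof:** For (i), apply Theorem 3(a) with $\eta=\gamma$. Since $\Lambda=o(m)$, it needs $o(m)$ additional examples. The condition on the risk gives $p\ge\gamma$ by Markov's inequality. For (ii), apply Theorem 3(a) with $p=1-\delta$, $\eta=\gamma/2$ and failure probability $\gamma\epsilon/2$. □

### 5.1 Formula Size and Circuit Size

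The *formula size* of a concept is the least number of literals in an AND/OR formula for it. Its *circuit size* is the least number of gates in a circuit with arbitrary two-input gates.

We use three standard facts (see [Wegener 87]). At most $O(n)^{s+1}$ concepts have formula size at most $s$. At most $O(n+s)^{s+1}$ have circuit size at most $s$. Every function of $b$ bits has circuit size at most $(1+o(1))2^b/b$ [Lupanov 58].

**Theorem 4** *Suppose that $m/\log n\to\infty$ and $m\le2^{n/3}$. For every size bias,*

$$\log_2Cov(m,\epsilon,\delta)\ge(2\epsilon-o(1))m.$$

*For formula size and for circuit size, $\log_2Cov(m,\epsilon,\delta)=(2\epsilon+o(1))m$.*

**Proof:** The lower bound rests on an entropy argument of [Haussler et al. 94]. Under any prior on $\mathcal C$, the conditional entropies of successive labels are nonincreasing and sum to at most $\log_2|\mathcal C|$. Since $2\min\{t,1-t\}\le H(t)$,

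$$risk(\mathcal C,m)\le\frac{\log_2|\mathcal C|}{2m}.$$

Apply Lemma 2(i) to the first $\lfloor2^{(1-4\gamma)2\epsilon m}\rfloor$ concepts in order of size, and let $\gamma\to0$.

For the upper bounds, observe that if the concepts of size at most $s$ are not learnable, then every covered concept has size at most $s$. We therefore construct a hard prior on small concepts.

Fix a small $\gamma>0$, and put $m'=\lceil(1+\gamma)m\rceil$. We use the random concept of Lemma 5, with parameters $d$, $J$, $z$ and $N$. We will choose these so that $d$ is fixed, $z\ge1/2-\gamma$, $N\to\infty$ and $JN\le n/2$. Set

$$\beta=\frac{(1-2\gamma)J\log_2N}{m'},$$

which tends to zero. Choose an integer $b$ with $2^{-b-1}<\beta\le2^{-b}$. Choose a set $E$, determined by $O_\gamma(1)$ features, whose measure $\xi\ge1/2$ satisfies

$$(1-\gamma)\beta\le\xi2^{-b}\le\beta.$$

Use $b$ further features as an address. A *cell* is the part of $E$ with a given address. There are enough features for all of this, since $b\le n/3+O(1)$. Put

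$$B=\left\lceil\frac{(1+2\gamma)\epsilon\,2^b}{z\xi}\right\rceil.$$

Because $\epsilon<1/4$, we have $2\epsilon2^b\le B\le2^b$ for small $\gamma$ and large $m$. Place an independent copy of the random concept in each of the first $B$ cells, and label everything else negative. All copies draw on the same $JN$ features, which are distinct from those defining the cells.

With probability $1-o(1)$, a given cell receives at most $(1-\gamma)J\log_2N$ of the $m'$ examples. By Lemma 5, the Bayes error is at least

$$B\xi2^{-b}(z-o(1))>(1+\gamma)\epsilon.$$

Lemma 2(ii) shows that these concepts are not $(m,\epsilon,\delta)$-learnable. Also,

$$BJ\log_2N\le(1+O(\gamma))\,2\epsilon m. \tag{5}$$

*Formulas.* Choose $d$ so large that $z\ge1/2-\gamma$ and $J\ge1/(\gamma\epsilon)$, and take $N=\lfloor n/(2J)\rfloor$. Selecting the address takes at most $2^{b+1}\le B/\epsilon$ literals. Each concept thus has formula size at most $s=\lceil(1+2\gamma)BJ\rceil$. By (5), the number of concepts of at most this size is at most $2^{(1+O(\gamma))2\epsilon m}$.

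*Circuits.* If $m\le n$, use the same construction. It needs at most $s$ gates, and $n+s\le2n$, so the same count applies.

If $m>n$, take $d=J=1$, $z=1/2$ and $N=2^\nu$, where $\nu=\lfloor\frac12\log_2n\rfloor$. Each cell now contains a single feature, whose index consists of $\nu$ functions of the address. Cover the first $B$ addresses by subcubes of constant codimension, containing at most $(1+\gamma)B$ addresses in total. Apply Lupanov's bound to each index bit on each subcube. The indexed feature can then be selected with $O(N)=O(\sqrt m)$ gates. Since $b\sim\log_2m$, Equation (5) gives total size

$$s\le(1+O(\gamma))\frac{2\epsilon m}{\log_2m}.$$

As $n+s\le2m$, the count is again at most $2^{(1+O(\gamma))2\epsilon m}$. Letting $\gamma\to0$ proves the theorem. □

Thus, to first order in the exponent, these two forms of Occam's razor allow the smallest coverage of any size bias.

### 5.2 The MIN-FEATURES Bias

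MIN-FEATURES prefers concepts with fewer relevant features. Almuallim and Dietterich suggested that its many ties could be broken so as to increase coverage. The next theorem says by how much.

**Theorem 5** *Let $j<n$ satisfy $j\log n=o(m)$ and $m/2^j\to\sigma$, where*

$$\ln\frac1{2\epsilon}<\sigma<2\ln\frac1{2\epsilon}.$$

*Put $u=e^{-\sigma/2}$. Then, for MIN-FEATURES,*

$$\log_2Cov(m,\epsilon,\delta)=\big(1-u+uH(\epsilon/u)+o(1)\big)\,2^{j+1}.$$

**Proof:** Write $N=2^{j+1}$ and $\Psi=1-u+uH(\epsilon/u)$. Since $\epsilon/u<1/2$, we have $\Psi<1$.

The upper bound adapts the counting argument of [Almuallim and Dietterich 94]. Fix $j+1$ features, which divide $U_n$ into $N$ cells. For a small fixed $\gamma>0$, McDiarmid's inequality shows that the number $U$ of unseen cells lies within $\gamma N$ of $uN$, except with probability $e^{-\Omega(m)}\le(1-\delta)/2$.

Fix such a set of sample points, one of its $2^{N-U}$ labelings, and the algorithm's coins. Consider the consistent concepts on our features that are within $\epsilon$ of the output. If there are any, let $t_i$ be the fraction of them that are positive on unseen cell $i$. Averaging their errors gives

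$$\sum_i\min\{t_i,1-t_i\}\le\epsilon N.$$

By subadditivity and concavity of entropy, there are at most $2^{UH(\epsilon N/U)}$ of them. Summing over labelings and averaging, the number of learned concepts on these features is at most

$$\frac{2}{1-\delta}\,\max_{|U-uN|\le\gamma N}2^{N-U+UH(\epsilon N/U)}.$$

Letting $\gamma\to0$ bounds this by $2^{(\Psi+o(1))N}<2^N$. In particular, no concept with more than $j+1$ relevant features is covered. There are only $2^{o(N)}$ choices of $j+1$ features, so the upper bound follows.

For the lower bound, we give two procedures that use $\lfloor(1-\gamma)m\rfloor$ examples.

The first guesses $j$ features, memorizes the labels of the cells it sees, and labels the other cells at random. For a concept with at most $j$ relevant features, the guess includes all of them with probability at least $n^{-j}=e^{-o(m)}$. In that case the error converges in probability to $\frac12e^{-(1-\gamma)\sigma}$. For small $\gamma$, this is below $(1-\gamma)\epsilon$.

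The second combines the Multi-Balls and Large-Ball ideas of [Almuallim and Dietterich 94] with Shannon's random coding. Put $u'=e^{-(1-\gamma)\sigma/2}$ and $t=(1-2\gamma)\epsilon/u'$. Choose

$$K=\left\lfloor2^{(1-\gamma)(1-u')(1-H(t))N}\right\rfloor$$

independent random concepts on the first $j+1$ features as centers. The procedure selects a center with the fewest disagreements on the seen cells, and then corrects it on those cells.

Form a concept by choosing a random center and flipping $\lfloor tN\rfloor$ random cells. With probability $1-o(1)$, the sample meets $(1-u'+o(1))N$ cells, of which a fraction $t+o(1)$ are flipped. Any one other center fits them as well with probability at most $2^{-(1-u')(1-H(t))N+o(N)}$. Hence, with probability $1-o(1)$, the right center is selected and the error is $u't+o(1)\le(1-\gamma)\epsilon$.

We can therefore fix the centers so that, for at least half of all pairs of a center and a flipped set, this event has probability above $1/2$. Distinct such pairs give distinct concepts, because only one center can be selected with probability above $1/2$. The number of these concepts is at least

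$$\frac K2\binom N{\lfloor tN\rfloor},$$

whose logarithm divided by $N$ tends to $\Psi$ as $m\to\infty$ and then $\gamma\to0$.

Choose between the two procedures by a coin toss, and apply Lemma 2(i). The resulting algorithm learns all of these concepts, together with every concept preferred to any of them. □

As a numerical example, let $\epsilon=0.1$ and $m=2^{j+1}$. The optimal coverage within MIN-FEATURES is about $2^{0.94m}$, although the levels of the bias that can be learned completely contain only about $2^{0.5m}$ concepts. Within formula size or circuit size it is about $2^{0.2m}$.

## 6 Conclusion and Future Extensions

We set out to determine how much the confidence parameter matters when the instance distribution is known. With a fixed slack in accuracy, it affects only a lower-order term in the sample size, as long as the probabilities of success and failure are not exponentially small. This holds for every algorithm and within every bias. Starting from success probability $1/2$, the worst-case price is $\Theta(W)$ additional examples for small $\epsilon$ and $\delta$.

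Three questions remain. First, the version of Drop-and-Guess that minimizes the number of labels can make superpolynomially many calls to the given algorithm, and we have not determined the best trade-off between labels and calls. Second, Theorem 1 uses a very large number of features, and the price may be smaller when that number is limited. Third, we have not determined the optimal coverage within decision-tree size. Nor have we treated the stricter problem in which the algorithm must return a most-preferred consistent hypothesis, which the algorithms of Section 5 need not do.

## Appendix

The first lemma is a form of the two-constants theorem.

**Lemma 3** *Let $\psi$ be a polynomial with $|\psi|\le1$ on the unit disk and $|\psi(0)|\ge e^{-\Lambda}$. Let $0\le a<b<1$ and $A=\max_{[a,b]}|\psi|$. Then*

$$\ln\frac1A\le\frac{\Lambda}{\ln(1/b)}\,\ln\frac{2e(1-a^2)}{b-a}.$$

**Proof:** Define

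$$u(z)=\frac1{b-a}\int_a^b\ln\left|\frac{1-xz}{z-x}\right|dx.$$

This function is continuous on the closed disk, harmonic in the open disk outside $[a,b]$, and zero on the unit circle. Also $u(0)\ge\ln(1/b)$.

For $x,z\in[a,b]$ we have $|1-xz|\le1-a^2$. The average of $\ln(1/|z-x|)$ over $x$ is largest when $z$ is the midpoint, where it equals $\ln(2e/(b-a))$. Thus, on $[a,b]$,

$$u\le U:=\ln\frac{2e(1-a^2)}{b-a}.$$

The function $\ln|\psi|+(u/U)\ln(1/A)$ is at most zero on the circle and on $[a,b]$, and is subharmonic in between. By the maximum principle it is at most zero at the origin, which gives the lemma. □

**Lemma 4** *Suppose a list of at most $T$ hypotheses contains one of error at most $\epsilon$. On an independent sample of size $v\ge16\zeta^{-1}\ln(T/\delta')$, a member with the fewest mistakes has error at most $(1+\eta)\epsilon$, except with probability $\delta'$.*

**Proof:** Compare each number of mistakes with $(1+\eta/2)\epsilon v$. By Chernoff's bounds, the good hypothesis exceeds this value with probability at most $e^{-\zeta v/12}$. A hypothesis of error above $(1+\eta)\epsilon$ fails to exceed it with probability at most $e^{-\zeta v/16}$. A union bound completes the proof. □

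The last lemma is a second-moment calculation of the kind used for group testing (e.g., [Niles-Weed and Zadik 21]).

**Lemma 5** *Fix an integer $d\ge1$ and $0<\gamma<1$. Let $t$ be the least integer such that $z=(1-2^{-d})^t\le1/2$, and put $J=dt$. Let $g$ be the disjunction of $t$ conjunctions on disjoint sets of $d$ inputs. Take $J$ disjoint groups of $N$ features, and form a random concept by applying $g$ to one uniformly chosen feature from each group. Then, from at most $(1-\gamma)J\log_2N$ examples, every algorithm has expected error at least $z-o(1)$ as $N\to\infty$. Moreover, $z\to1/2$ as $d\to\infty$.*

**Proof:** The last statement follows from $z\ge(1-2^{-d})/2$.

Let $c$ and $c'$ be two of these concepts that use the same feature in exactly the groups of a set $A$. Put $\rho=|A|/J$, and let $a_i$ be the number of these groups that belong to conjunction $i$. Then

$$Pr[c(x)=c'(x)=0]=\prod_{i=1}^t\left(1-2^{1-d}+2^{a_i-2d}\right).$$

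Each factor is log-convex in $a_i$. It equals $(1-2^{-d})^2$ at $a_i=0$ and $1-2^{-d}$ at $a_i=d$. Hence the product is at most $z^{2-\rho}$, and

$$\frac{Pr[c=c'=0]}{z}+\frac{Pr[c=c'=1]}{1-z}\le\frac{1-2z+z^{1-\rho}}{1-z}\le2^\rho.$$

The last step holds because the middle expression is log-convex in $\rho$, and equals 1 at $\rho=0$ and 2 at $\rho=1$.

Now consider $u\le(1-\gamma)J\log_2N$ training examples and one test example. Compare their joint distribution with one in which the labels are independent of the instances and of each other, each being 0 with probability $z$. Two independent random concepts have overlap $A$ with probability at most $N^{-|A|}$. The $\chi^2$-divergence between the two distributions therefore satisfies

$$1+\chi^2\le\sum_AN^{-|A|}2^{(u+1)|A|/J}\le(1+2N^{-\gamma})^J\longrightarrow1.$$

Their total variation distance thus tends to zero. Under the second distribution, every prediction of the test label is wrong with probability at least $z$. This proves the lemma. □
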